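\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}

\title{Private and Replicable Algorithms for $k$-medians Clustering\\ under Every $\ell_p$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private $k$-medians clustering of $n$ points in $d$ dimensions. For the Euclidean norm, Ghazi, Kumar, and Manurangsi (2020) showed that an efficient private algorithm can match the approximation factor of any non-private one. Their proof rests on Euclidean dimension reduction. For the $\ell_p$ norm with $p>2$, the best previous factor we know of is $O(d^{1/2-1/p})$.

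We settle the question for every fixed finite $p\geq1$. For every fixed $\gamma>0$, a non-private $\rho$-approximation yields a polynomial-time $\varepsilon$-differentially private algorithm with factor $(1+\gamma)\rho$ and additive error $\poly(k,d,\log n)/\varepsilon$. When $p$ is part of the input, we obtain factor $O(\log(1+p))$, and $O(\log\log d)$ for $p=\infty$. The main tool is a distribution of threshold cuts that Makarychev, Papanikolaou, and Shan (2025) designed for explainable clustering.

Both algorithms see the data only through approximate counts. They therefore also work under local privacy, and they remove the exponential dependence on $d$ from replicable $k$-medians under non-Euclidean $\ell_p$ norms.
\end{abstract}

\section{Introduction}

Clustering is routinely applied to medical, financial, and behavioral records, and its output is then shared with others. That output can expose the people behind the records: an unusual individual may receive a cluster center of their own. Differential privacy \citep{DMNS06} prevents such leaks by requiring that no single record has much influence on the result.

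In this paper, we consider private $k$-medians clustering under the $\ell_p$ norm. The input is a dataset $X$ of $n$ points in $[0,1]^d$. The cost of a set of centers $C$ is
\[
\cost_p(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|_p,
\]
and $\OPT_{k,p}(X)$ is the smallest cost of at most $k$ centers in $\R^d$. An algorithm is \emph{$\varepsilon$-differentially private} if replacing one point of $X$ changes the probability of any set of outputs by a factor of at most $e^{\varepsilon}$. Such an algorithm must incur some additive error. With unlimited time, the exponential mechanism \citep{MT07} gives approximation factor $1$ and additive error $\poly(k,d,\log n)/\varepsilon$. We ask which factor is possible with this error in polynomial time.

The first private clustering algorithms with approximation guarantees did not scale to high dimension. The error of \citet{FFKN09} is exponential in $d$. The algorithm of \citet{GLMRT10} works in any finite metric, but it enumerates a public set of candidate centers, and a net of the cube has exponential size. For the Euclidean norm, \citet{BDLMZ17} obtained a polylogarithmic factor in polynomial time, and \citet{SK18} obtained a constant. \citet{GKM20} then proved that every non-private factor $\rho$ can be matched up to $1+\gamma$, with additive error $(kd+k^{O_\gamma(1)})\,\poly(\log n)/\varepsilon$ for data in the unit ball. See also \citet{Nguyen20}, and see \citet{CGKM21} and \citet{DHS24} for other privacy models.

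These algorithms rely on the Johnson--Lindenstrauss transform or on locality-sensitive hashing. Both are drawn without looking at the data, so they use no privacy budget. Suitable hash functions also exist for $p<2$ \citep{DIIM04}, although the Euclidean algorithms built on hashing lose a constant factor. For $p>2$, even approximating one distance from data-independent sketches takes $d^{\Omega(1)}$ bits \citep{BJKS04}. To our knowledge, nothing better was known in this range than running a Euclidean algorithm, which gives factor $O(d^{1/2-1/p})$.

We show that the theorem of \citet{GKM20} extends to every fixed finite $p\ge1$. Given a non-private algorithm with constant factor $\rho$ and a constant $\gamma>0$, our private algorithm finds in polynomial time $k$ centers $C$ with
\[
\E[\cost_p(X,C)]\le(1+\gamma)\rho\cdot\OPT_{k,p}(X)+\frac{k^{O_{p,\rho,\gamma}(1)}(d\log n)^{O(1)}}{\varepsilon}.
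\]
Any better factor would improve on the non-private algorithm. Indeed, repeating each point polynomially many times makes the additive error negligible whenever the optimum is at least inverse polynomial.

The exponent of $k$ above grows with $p$. Our second algorithm accepts any $p\in[1,\infty]$ as input, runs in time bounded by a fixed polynomial, and achieves
\[
\E[\cost_p(X,C)]\le O\big(\log(1+\min\{p,\log d\})\big)\cdot\OPT_{k,p}(X)+\frac{(kd\log n)^{O(1)}}{\varepsilon}.
\]
We have not optimized the polynomials in either result, and they are large. We do not know whether a constant factor is possible for $p=\infty$.

Our results also apply to \emph{replicable} algorithms \citep{ILPS22}. Such an algorithm, run twice with the same coins on independent samples from one distribution, must return the same output with high probability. \citet{EKMVZ23} gave replicable $k$-medians algorithms for all $\ell_p$ norms. Their sample complexity is polynomial in $d$ for $p=2$, again by dimension reduction, and exponential in $d$ otherwise. We obtain both factors above with polynomial time and sample complexity.

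\subsection{Techniques}

Our starting point is the explainable clustering algorithm of \citet{MPS25}, which extends an $\ell_2$ algorithm of \citet{MS21}. It places an \emph{anchor} in a cell of radius $R$. It then draws axis-parallel cuts whose distance $\theta$ from the anchor is such that $\theta^p$ is uniform in $[0,R^p]$. A point is routed by the \emph{earliest} cut that separates it from the anchor. This distribution is well suited to privacy, because it depends on the data only through the anchor and the radius.

The algorithm of \citet{MPS25} starts from good centers, which we do not have, and loses a polylogarithmic factor. We use its cuts differently. We give each cut a random sign and hash a point to the sign of its earliest cut. We prove that for any $k$ centers within distance $O(R)$ of the anchor, $O(\log k)$ such hashes typically determine all $k$ distances up to a small fraction of $R$. The decoder depends on the centers, but it appears only in the analysis. So without knowing the optimal centers, we can split the ball into $\poly(k)$ cells, each of which can be served by one optimal center at almost no loss.

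The power law is essential here. Let the anchor be $0$ and $R=1$. Suppose the first coordinate of a point is $\pm1/2$ and determines its cluster, while the others are noise of size $d^{-1/p}/2$. With uniform thresholds, the earliest cut uses the first coordinate with probability only $O(d^{1/p-1})$. With the power law, this probability is a constant.

Next, we release only the one-dimensional marginals of each cell. They determine the mean of $\|x-c\|_p^p$ over the cell for every $c$, and we show that this is enough to run a non-private algorithm as a black box. The resulting error is a small fraction of the total distance from the points to their anchors. We take the new centers as anchors and repeat, so the error falls geometrically.

For large $p$ we use one more ingredient of \citet{MPS25}: anchors that are approximate coordinate-wise medians. We widen each cut into a strip shared by both sides, as in \citet{MS22}. We keep only the strips that pass the growth test of \citet{Indyk01} for $\ell_\infty$, and sample among them by the same power law.

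Several other ideas have precedents. Hashing to the earliest element of a set is min-hashing \citep{Broder97}. Rings around a rough solution were used for coresets by \citet{Chen09}, and \citet{Nguyen20} refines a rough private solution in the Euclidean case. Alternating between localization and a nonlinear map of an $\ell_p$ ball appears in nearest neighbor search and metric decompositions \citep{BG19,NR25,KP26}. Those works use the Mazur map, which distorts distances at the scale of the ball by a constant factor; decoding is what lets us avoid this loss. A factor $O(\log p)$ for nearest neighbor search is due to \citet{AN25}.

\section{Algorithm}\label{sec:algorithm}

We describe our algorithms in the statistical query model \citep{Kearns98} and add privacy in Section~\ref{sec:private}. We assume $k,d\ge2$ and allow exact real arithmetic. Write $\|\cdot\|$ for the $\ell_p$ norm and $\Omega=[0,1]^d$. Distances in $\Omega$ are at most $d$.

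The input is a probability distribution $\mu$ on $\Omega$. Let $\cost(C)=\E_{x\sim\mu}\dist(x,C)$, and let $C^*$ be an optimal set of at most $k$ centers, with cost $\OPT$. Clipping a center to $\Omega$ does not increase its distance to any point of $\Omega$, so we take $C^*\subseteq\Omega$.

We access $\mu$ through a \emph{$\tau$-oracle}, where $0<\tau\le1/2$. Given a membership test for a set $P$, the oracle returns a number within $\tau$ of $\mu(P)$. Its errors may depend on everything that has happened so far. We replace negative answers by $0$. Put $\lambda=\lceil\log_2(d/\tau)\rceil$.

\medskip\noindent\textbf{Rings.}
Let $A\subseteq\Omega$ be a set of at most $k$ anchors. For $x\in\Omega$, let $a(x)$ be its nearest anchor, with ties broken in a fixed order. Let $R(x)$ be the smallest number in $\{d2^{-j}:0\le j\le\lambda\}$ that is at least $\|x-a(x)\|$. The \emph{ring} $(a,R)$ consists of all $x$ with $a(x)=a$ and $R(x)=R$. There are at most $k(\lambda+1)$ rings, and
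\begin{equation}\label{eq:rings}
\bar R:=\E_{x\sim\mu}R(x)\le2\,\cost(A)+\tau.
\end{equation}
To \emph{normalize} a ring is to apply the map $x\mapsto u=(x-a)/R$, which sends it into the unit ball.

\medskip\noindent\textbf{Earliest-cut hash.}
Give each point $u$ of the unit ball an extra coordinate $u_0=(1-\|u\|^p)^{1/p}$. Norms always refer to coordinates $1,\dots,d$. A random \emph{cut} is a triple $\omega=(i,\sigma,\theta)$, where $i\in\{0,\dots,d\}$, $\sigma\in\{\pm1\}$, and $\theta^p\in(0,1]$ are independent and uniform. It \emph{separates} $u$ from the anchor if $\sigma u_i\ge\theta$.

To draw a hash $h$, take $N=2(d+1)$ independent cuts $\omega_1,\dots,\omega_N$ and independent uniform signs $s_1,\dots,s_N$. Set $h(u)=s_t$, where $\omega_t$ is the first cut that separates $u$ from the anchor. If there is no such cut, set $h(u)=0$.

\medskip\noindent\textbf{Parameters.}
Fix a finite $p\ge1$ and $\gamma\in(0,1]$. Let $\calA$ be a non-private polynomial-time algorithm for $k$-medians under the $\ell_p$ norm. We assume that in every dimension its expected cost is at most $\rho$ times the optimum, where $\rho\geq1$ is a constant. Set
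\[
\eta=\frac{\gamma}{100\rho},\qquad M=3+\frac2\eta,\qquad \zeta=\frac{\eta^p}{4},\qquad B=\frac{3d}{\eta},\qquad W=1+Bd\Big(\frac2\eta\Big)^p.
\]
Let $K=K(p,M,\zeta)$ be the constant from Lemma~\ref{lem:decode}, and let $T=\lceil2K^2\ln(2k)/\zeta^2\rceil$.

In a ring $(a,R)$, the \emph{grid} for coordinate $i$ consists of the numbers in $a_i+(\eta R/d)\mathbb{Z}$ that lie in $[0,1]\cap[a_i-R,a_i+R]$. It has at most $B$ elements. Let $\hat x_i$ be $x_i$ rounded to this grid in the direction of $a_i$. Then $\|x-\hat x\|\le\eta R$.

The algorithm starts with $A=\{0\}$, replaces $A$ by $\textsc{Refine}(A)$ a total of $\lambda$ times (see Figure~\ref{fig:refine}), and returns $A$.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Algorithm} \textsc{Refine}\end{center}
\textbf{Input:} a set $A\subseteq\Omega$ of at most $k$ anchors\\
\textbf{Output:} a set $C\subseteq\Omega$ of at most $k$ centers
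\begin{enumerate}
\item For each ring, draw $T$ independent hashes. Split the ring into $3^T$ \emph{cells} according to the hash values of the normalized point. Let $\calP$ be the set of all cells.
\item For each cell $P$, query an estimate $w_P$ of $\mu(P)$. Call $P$ \emph{heavy} if $w_P\ge W\tau$.
\item For each heavy $P$, coordinate $i$, and grid value $v$, query $\mu\{x\in P:\hat x_i=v\}$. Scale the answers for each $(P,i)$ to a probability distribution $\pi_{P,i}$ on the grid.
\item Define
\[
\tilde F_P(c)=\Big(\sum_{i=1}^d\E_{y\sim\pi_{P,i}}|y-c_i|^p\Big)^{1/p},\qquad
\tilde\Psi(C)=\sum_{P\text{ heavy}}w_P\min_{c\in C}\tilde F_P(c).
\]
Return centers that approximately minimize $\tilde\Psi$, computed as in Lemma~\ref{lem:solve}.
\end{enumerate}
\end{tcolorbox}
\caption{One round of the algorithm for fixed $p$}
\label{fig:refine}
\end{figure}

\section{Analysis of approximation factor}\label{sec:analysis}

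\begin{theorem}\label{thm:fixed}
Fix $p\in[1,\infty)$, $\gamma\in(0,1]$, and $\calA$ as above, and let $Q=k^{C_0}(d\lambda)^3$ for a suitable constant $C_0=C_0(p,\rho,\gamma)$. The algorithm makes at most $Q$ queries, runs in time $\poly(k,d,1/\tau)$, and returns at most $k$ centers $C$ with
\[
\E[\cost(C)]\le(1+\gamma)\rho\cdot\OPT+Q\tau.
\]
\end{theorem}

The theorem follows from a recurrence for the cost of successive anchor sets.

\begin{lemma}\label{lem:recurrence}
Let $E=dk(\lambda+1)3^T(W+1)+12\rho$. For every $A$, the output $C$ of $\textsc{Refine}(A)$ satisfies
\[
\E[\cost(C)]\le(1+\eta)^3\rho\cdot\OPT+12\rho\eta\cdot\cost(A)+E\tau.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The initial cost is at most $d$, and $12\rho\eta=0.12\gamma\le1/2$. After $\lambda$ rounds, the expected cost is therefore at most
\[
\frac{(1+\eta)^3}{1-0.12\gamma}\,\rho\cdot\OPT+2E\tau+d2^{-\lambda}\le(1+\gamma)\rho\cdot\OPT+(2E+1)\tau.
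\]
The number of queries is at most $\lambda k(\lambda+1)3^T(1+dB)$. With constants depending on $p,\rho,\gamma$, we have $T=O(\log k)$, $B=O(d)$, and $W=O(d^2)$. Thus both the number of queries and $2E+1$ are at most $Q$. The running time follows from Lemma~\ref{lem:solve}.
\end{proof}

\subsection{Decoding distances from cuts}

The main step is to show that one hash value gives a bounded and almost unbiased estimate of $\|u-c\|^p$. The bound does not depend on the dimension.

\begin{lemma}\label{lem:decode}
For all $p,M\ge1$ and $\zeta\in(0,1)$, there is $K=K(p,M,\zeta)$ with the following property. For every $d$ and every $c\in\R^d$ with $\|c\|\le M$, there is a function $G$ of the cuts and signs defining $h$ such that $|G|\le K$ and, for all $u$ in the unit ball,
\[
\Big|\,1+\|c\|^p+\E[G\,h(u)]-\|u-c\|^p\,\Big|\le\zeta.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be $N$ times the law of a cut. For each pair $(i,\sigma)$, it has density $p\theta^{p-1}$ on $(0,1]$. Let $S(u)$ be the set of cuts that separate $u$ from the anchor. Then $\nu(S(u))=\sum_{i=0}^d|u_i|^p=1$.

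We first approximate $\|u-c\|^p$ by an integral over $S(u)$. Put $\phi_i(v)=|v-c_i|^p-|v|^p-|c_i|^p$, so that
\begin{equation}\label{eq:expand}
\|u-c\|^p=1+\|c\|^p-u_0^p+\sum_{i=1}^d\phi_i(u_i).
\end{equation}
Since $\phi_i(0)=0$, we have $\phi_i(\sigma v)=\int_0^v\psi_{i,\sigma}(\theta)\,\mathrm{d}\theta$ for $v\ge0$, where
\[
\psi_{i,\sigma}(\theta)=p\,|\theta-\sigma c_i|^{p-1}\sgn(\theta-\sigma c_i)-p\,\theta^{p-1}.
\]
Let $\xi=\zeta/(p2^{p+2}M^p)$. Define $g(0,\sigma,\theta)=-1$ and, for $i\ge1$,
\[
g(i,\sigma,\theta)=
\begin{cases}
\psi_{i,\sigma}(\theta)/(p\theta^{p-1})&\text{if }\xi|c_i|\le\theta\le|c_i|/\xi,\\
0&\text{otherwise.}
\end{cases}
\]
Without the restriction on $\theta$, the integral $\int_{S(u)}g\,\mathrm{d}\nu$ would equal $-u_0^p+\sum_i\phi_i(u_i)$. We bound the two omitted ranges.
\begin{itemize}
\item If $\theta<\xi|c_i|$, then $|\psi_{i,\sigma}(\theta)|\le p2^p|c_i|^{p-1}$. This range contributes at most $p2^p\xi|c_i|^p$.
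\item If $\theta>|c_i|/\xi$, use $|(1+y)^{p-1}-1|\le p2^p|y|$ for $|y|\le1/2$. It gives $|\psi_{i,\sigma}(\theta)|\le p2^p\xi\cdot p\theta^{p-1}$. This range contributes at most $p2^p\xi|u_i|^p$.
\end{itemize}
Summing over $i$ and using (\ref{eq:expand}), we get
\begin{equation}\label{eq:integral}
\Big|\,1+\|c\|^p+\int_{S(u)}g\,\mathrm{d}\nu-\|u-c\|^p\,\Big|\le p2^p\xi(M^p+1)\le\frac\zeta2.
\end{equation}

For $i\ge1$ we have $|g|\le(1+1/\xi)^{p-1}+1\le(2/\xi)^p$. On these coordinates, the support of $g$ has measure at most $2\sum_i(|c_i|/\xi)^p\le2(M/\xi)^p$. Hence
\[
\int g^2\,\mathrm{d}\nu\le V:=2+2(2/\xi)^{2p}(M/\xi)^p.
\]

We now express the integral through the hash. Each cut lies in $S(u)$ with probability $1/N$. So some cut does with probability $\kappa=1-(1-1/N)^N\ge1/2$, which is the same for all $u$. Given this event, the first such cut has law $\nu$ restricted to $S(u)$. Let
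\[
G_0=\frac1\kappa\sum_{t=1}^Ns_t\,g(\omega_t).
\]
When we average $G_0h(u)$ over the signs, only the term of the first separating cut remains. Therefore $\E[G_0h(u)]=\int_{S(u)}g\,\mathrm{d}\nu$. Also, $\E G_0^2=\kappa^{-2}\int g^2\,\mathrm{d}\nu\le4V$.

Finally, let $K=8V/\zeta$. Set $G=G_0$ if $|G_0|\le K$, and $G=0$ otherwise. Then $\E|G-G_0|\le4V/K=\zeta/2$. Together with (\ref{eq:integral}), this proves the lemma.
\end{proof}

For a cell $P$ of positive measure, let $F_P(c)=\E[\,\|x-c\|^p\mid x\in P\,]^{1/p}$. Summing over such cells, define
\[
\Psi(C)=\sum_{P}\mu(P)\min_{c\in C}F_P(c).
\]
By Jensen's inequality, the term of $P$ is at least the cost of the points in $P$. We show that this upper bound is almost exact for the optimal centers.

\begin{lemma}\label{lem:cells}
In expectation over the hashes, $\E[\Psi(C^*)]\le(1+\eta)\OPT+\eta\bar R$.
\end{lemma}

\begin{proof}
Fix a ring of positive measure and normalize it, together with $C^*$. Let $u$ be a random point of the ring and $P(u)$ its cell. It suffices to prove
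\begin{equation}\label{eq:onering}
\E\min_{c\in C^*}F_{P(u)}(c)\le(1+\eta)\E\dist(u,C^*)+\eta,
\end{equation}
since we can then multiply by the radius and the measure of the ring and sum over rings.

Let $D=\min_{c\in C^*}\|c\|$. Suppose first that $D\ge1+2/\eta$. The center of norm $D$ satisfies $F_P(c)\le D+1\le(1+\eta)(D-1)$ for every cell $P$. As $\dist(u,C^*)\ge D-1$, inequality (\ref{eq:onering}) follows.

Otherwise, the nearest center of every $u$ has norm at most $D+2\le M$. Let $C'$ be the set of centers in $C^*$ of norm at most $M$. For $c\in C'$, let $G_{c,t}$ be the variable that Lemma~\ref{lem:decode} gives for the $t$-th hash $h_t$. Put
\[
e_c(u)=1+\|c\|^p+\frac1T\sum_{t=1}^TG_{c,t}\,h_t(u),\qquad
\Delta(u)=\max_{c\in C'}\big|e_c(u)-\|u-c\|^p\big|.
\]
For fixed $u$ and $c$, the $T$ summands are independent and lie in $[-K,K]$. By Hoeffding's lemma and the standard bound on a maximum of subgaussian variables, for every $u$,
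\[
\E\Delta(u)\le\zeta+K\sqrt{2\ln(2k)/T}\le2\zeta.
\]

Now fix the hashes. Each $e_c$ is constant on each cell $P$. Let $c_P\in C'$ minimize this constant, and let $\Delta_P$ be the mean of $\Delta$ on $P$. For every $u\in P$,
\[
F_P(c_P)^p\le e_{c_P}(u)+\Delta_P\le\dist(u,C^*)^p+\Delta(u)+\Delta_P.
\]
Thus $F_P(c_P)\le\dist(u,C^*)+(\Delta(u)+\Delta_P)^{1/p}$. Average over $u$ and the hashes. By Jensen's inequality, the last term has mean at most $(4\zeta)^{1/p}=\eta$. This proves (\ref{eq:onering}).
\end{proof}

\subsection{Recurrence lemma}

We need two more facts, proved in Appendix~\ref{apx:fixed}. The first says that the noisy marginals represent $\Psi$ well.

\begin{lemma}\label{lem:marginals}
For all hashes, all valid oracle answers, and every set of centers $C\subseteq\Omega$,
\begin{align*}
\tilde\Psi(C)&\le(1+\eta)\big(\Psi(C)+2\eta\bar R\big),\\
\cost(C)&\le(1+\eta)\tilde\Psi(C)+2\eta\bar R+d|\calP|(W+1)\tau.
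\end{align*}
\end{lemma}

The second reduces the minimization of $\tilde\Psi$ to ordinary $k$-medians in a higher dimension.

\begin{lemma}\label{lem:solve}
From the weights $w_P$ and distributions $\pi_{P,i}$, we can compute in time $\poly(k,d,1/\tau)$ a set $C\subseteq\Omega$ of at most $k$ centers with $\E[\tilde\Psi(C)]\le\rho\,\tilde\Psi(C^*)+10\rho\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
Lemma~\ref{lem:solve}, the first part of Lemma~\ref{lem:marginals}, and Lemma~\ref{lem:cells} give
\[
\E[\tilde\Psi(C)]\le\rho(1+\eta)\big((1+\eta)\OPT+3\eta\bar R\big)+10\rho\tau.
\]
Substitute this into the second part of Lemma~\ref{lem:marginals}. Since $\eta\le1/100$, we have $3\rho(1+\eta)^2+2\le6\rho$, and so
\[
\E[\cost(C)]\le(1+\eta)^3\rho\cdot\OPT+6\rho\eta\bar R+11\rho\tau+d|\calP|(W+1)\tau.
\]
It remains to apply (\ref{eq:rings}) and $|\calP|\le k(\lambda+1)3^T$.
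\end{proof}

\section{Algorithm for large \texorpdfstring{$p$}{p}}\label{sec:large}

We now give an algorithm whose complexity does not depend on $p$.

\begin{theorem}\label{thm:large}
There is an algorithm that, given $p\in[1,\infty]$, makes at most $Q=(kd\lambda)^{O(1)}$ queries, runs in time $(kd/\tau)^{O(1)}$, and returns at most $k$ centers $C$ with
\[
\E[\cost(C)]\le O\big(\log(1+\min\{p,\log_2 d\})\big)\cdot\OPT+Q\tau.
\]
All hidden constants are absolute.
\end{theorem}

For $p>\log_2d$, the $\ell_p$ norm is within a factor $2$ of the $\ell_{\log_2d}$ norm. So we assume $p\le\log_2d$. Set
\[
L=\lceil\log_2(4p)\rceil,\quad r=\frac{2^{-21}}L,\quad b=2^{-7},\quad\alpha=\frac bk,\quad w_0=\frac{\alpha^2}{16},\quad t_0=\frac{2^{-11p}}{64d}.
\]
Let $\theta_0$ be the largest power of two that is at most $2^{-15}/d$. Note that $1/t_0\le64d^{12}$.

We use the same rings as before. Call a ring \emph{heavy} if its estimated measure is at least $(1+800/(t_0w_0))\tau$. Fix a heavy ring, normalize it, and let $\mu'$ be the conditional distribution on it. We estimate conditional probabilities by ratios of oracle answers.

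Consider a subset $U$ of the ring and an anchor $m$. For $i\in\{1,\dots,d\}$ and $\sigma\in\{\pm1\}$, define the tail
\[
t_{i,\sigma}(v)=\Pr_{u\sim\mu'}\{\sigma(u_i-m_i)>v\mid u\in U\}.
\]
A \emph{strip} is a tuple $(i,\sigma,\theta,l)$, where $\theta\in[\theta_0,1]$ is a power of two and $l\in\{0,\dots,L-1\}$. Its ends are $v_l$ and $v_{l+1}$, where $v_j=\theta/2+j\theta/(2L)$. Write $t=t_{i,\sigma}(v_l)$ and $t'=t_{i,\sigma}(v_{l+1})$. The strip is \emph{admissible} if the estimates $\tilde t,\tilde t'$ of these tails satisfy $\tilde t'\ge\max\{t_0,\,0.9\,\tilde t^{\,2}\}$.

The procedure in Figure~\ref{fig:find} is first called with $U$ equal to the whole ring. It lists an anchor near any small ball of large measure.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Procedure} \textsc{Find\_Anchors}$(U)$\end{center}
\begin{enumerate}
\item Stop if the estimate of $\mu'(U)$ is less than $3w_0/4$.
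\item For each $i$, let $m_i$ be the smallest $v\in[-1,1]\cap(\theta_0/2)\mathbb{Z}$ for which the estimate of $\Pr\{u_i\le v\mid U\}$ is at least $1/2$. Add $m$ to the list.
\item If the estimate of $\Pr\{\|u-m\|\le b/2\mid U\}$ is at least $1/2$, recurse on $\{u\in U:\|u-m\|>b/2\}$.
\item Otherwise, choose an admissible strip with probability proportional to $\theta^p$. Recurse on both
\[
U^+=\{u\in U:\sigma(u_i-m_i)>v_l\},\qquad U^-=\{u\in U:\sigma(u_i-m_i)\le v_{l+1}\}.
\]
\end{enumerate}
\end{tcolorbox}
\caption{Listing anchors in a heavy ring}
\label{fig:find}
\end{figure}

\begin{lemma}\label{lem:find}
On a heavy ring, \textsc{Find\_Anchors} is well defined and uses $(kd)^{O(1)}$ time and queries. For every $c$ with $\mu'\{u:\|u-c\|\le r\}\ge\alpha$, it lists a point within distance $b$ of $c$ with probability at least $w_0$.
\end{lemma}

We prove the lemma in Appendix~\ref{apx:large}.

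\begin{proof}[Proof of Theorem~\ref{thm:large}]
We describe one round with anchor set $A$. Run \textsc{Find\_Anchors} $\lceil5/w_0\rceil$ times on each heavy ring. A point $c$ as in Lemma~\ref{lem:find} is then missed with probability at most $e^{-5}<b$. Map the listed points back to the original coordinates, clip them to $\Omega$, and add them to $A$. This gives a set $A'$ of size $(kd\lambda)^{O(1)}$.

Consider a point $x$ in a heavy ring of radius $R$, and let $c$ be its nearest optimal center. We always have $\dist(x,A')\le R$. There are three cases.
\begin{itemize}
\item $\|x-c\|>rR$. Then $\dist(x,A')\le\|x-c\|/r$.
\item $\|x-c\|\le rR$, and the ball of radius $rR$ around $c$ holds less than an $\alpha$ fraction of the ring. Such points form at most a $k\alpha=b$ fraction of the ring.
\item In the remaining case, $\E\dist(x,A')\le\|x-c\|+2bR$.
\end{itemize}
The other rings have total measure at most $(kd\lambda)^{O(1)}\tau$. Hence
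\[
\E[\cost(A')]\le\OPT/r+3b\bar R+(kd\lambda)^{O(1)}\tau.
\]

Next, weight each point of $A'$ by the estimated measure of its Voronoi cell. For any centers in $\Omega$, the cost on this weighted set differs from the cost on $\mu$ by at most $\cost(A')+|A'|d\tau$. The local search algorithm of \citet{AGKMMP04} finds in polynomial time a $4$-approximate solution $C$ among subsets of $A'$ of size at most $k$. Restricting the centers to $A'$ loses at most another factor $2$. Therefore
\[
\cost(C)\le8\,\OPT+9\,\cost(A')+9|A'|d\tau.
\]
By (\ref{eq:rings}) and $54b<1/2$,
\[
\E[\cost(C)]\le(8+9/r)\OPT+\tfrac12\cost(A)+(kd\lambda)^{O(1)}\tau.
\]
Starting with $A=\{0\}$ and running $\lambda$ rounds gives factor $16+18/r=O(L)$.
\end{proof}

\section{Private and replicable algorithms}\label{sec:private}

It remains to implement the oracle. We use the standard simulations of statistical queries in the central model \citep{BDMN05}, in the interactive local model \citep{KLNRS11}, and in the replicable model \citep{ILPS22}. In the local model, each point is held by a user, and that user's messages must be $\varepsilon$-differentially private.

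\begin{theorem}\label{thm:models}
Let $\Lambda$ be the approximation factor of Theorem~\ref{thm:fixed} or Theorem~\ref{thm:large}. Let $n\ge2$ and $\varepsilon,\beta,\delta\in(0,1]$.
\begin{enumerate}
\item There is a polynomial-time $\varepsilon$-differentially private algorithm with
\[
\E[\cost_p(X,C)]\le\Lambda\cdot\OPT_{k,p}(X)+\poly(k,d,\log n)/\varepsilon.
\]
\item There is a polynomial-time $\varepsilon$-locally private algorithm with
\[
\E[\cost_p(X,C)]\le\Lambda\cdot\OPT_{k,p}(X)+\poly(k,d,\log n)\sqrt n/\varepsilon.
\]
\item There is an algorithm that uses $\poly(k,d,1/\beta,1/\delta)$ time and samples from $\mu$ and achieves $\E[\cost(C)]\le\Lambda\cdot\OPT+\beta$. Two runs with the same coins and independent samples return the same centers with probability at least $1-\delta$.
\end{enumerate}
For Theorem~\ref{thm:fixed}, the polynomials depend on $p,\rho,\gamma$, and $\calA$. For Theorem~\ref{thm:large}, they are absolute.
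\end{theorem}

\begin{proof}
If the algorithm exceeds its query or time bound, or reaches an undefined step, we stop it and return $\{0\}$. This can happen only after an invalid answer. Suppose all answers are valid with probability at least $1-q$. Couple the run with one in which every invalid answer is replaced by the exact value. The second run uses a $\tau$-oracle, and the runs agree with probability at least $1-q$. Thus
\begin{equation}\label{eq:coupling}
\E[\cost(C)]\le\Lambda\cdot\OPT+Q\tau+qd.
\end{equation}

For the first two parts, let $\mu$ be uniform on $X$, so that $\cost_p(X,C)=n\cdot\cost(C)$. Take the value of $Q$ for tolerance $1/n$; it is also a valid bound for all larger tolerances. If the tolerance chosen below exceeds $1/2$, we return $\{0\}$. Its cost is at most $nd\le2nd\tau$, which is within the claimed error.

\emph{Central model.} Answer each query with $\mu(P)$ plus Laplace noise of scale $Q/(\varepsilon n)$. Each query has sensitivity $1/n$, so the algorithm is $\varepsilon$-differentially private by adaptive composition. Let $\tau=Q\ln(nQ)/(\varepsilon n)$. All answers are valid with probability at least $1-1/n$. Multiplying (\ref{eq:coupling}) by $n$ gives additive error $Q^2\ln(nQ)/\varepsilon+d$.

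\emph{Local model.} For each query, each user reports the indicator of $x\in P$ plus Laplace noise of scale $s=Q/\varepsilon$. We average the reports. Privacy again follows by composition. For $\tau\le s$, the average noise exceeds $\tau$ in absolute value with probability at most $2\exp(-n\tau^2/(8s^2))$. Take $\tau=s\sqrt{8\ln(2nQ)/n}$ and apply (\ref{eq:coupling}) with $q=1/n$.

\emph{Replicability.} Choose $\tau$ so that $Q\tau\le\beta/2$. As $Q$ is polylogarithmic in $1/\tau$, we can take $1/\tau=\poly(k,d,1/\beta)$. Let $q=\min\{\delta/4,\beta/(2d)\}$. For each query, use polynomially many fresh samples to estimate $\mu(P)$ within $\tau\delta/(8Q)$, with failure probability at most $q/Q$. Round the estimate to the nearest point of a grid of width $\tau$, with a fresh uniform shift taken from the shared coins.

An accurate estimate gives a valid answer, so (\ref{eq:coupling}) gives the cost bound. If two runs have agreed so far, they ask the same query. Their answers differ with probability at most $2q/Q+\delta/(4Q)\le\delta/Q$. A union bound over the queries completes the proof.
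\end{proof}

\appendix

\section{Proofs in Section~\ref{sec:analysis}}\label{apx:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:marginals}]
Let $P$ be a heavy cell in a ring of radius $R$. Both $w_P$ and $\mu(P)$ are at least $(W-1)\tau\ge\tau/\eta$, and they differ by at most $\tau$. So each is at most $1+\eta$ times the other.

Fix a coordinate $i$. Let $f$ be the vector of true measures $\mu\{x\in P:\hat x_i=v\}$, and let $\tilde f$ be the vector of answers. Then $\|f-\tilde f\|_1\le B\tau<\mu(P)=\|f\|_1$. Hence $\tilde f\ne0$ and
\[
\frac12\left\|\frac{f}{\|f\|_1}-\frac{\tilde f}{\|\tilde f\|_1}\right\|_1\le\frac{B\tau}{\mu(P)}\le\frac{B}{W-1}=\frac{(\eta/2)^p}{d}.
\]
Draw $x$ from $\mu$ conditioned on $P$. For each $i$, couple it with a variable $y_i\sim\pi_{P,i}$ so that $\Pr\{y_i\ne\hat x_i\}\le(\eta/2)^p/d$. Since $|y_i-\hat x_i|\le2R$, we get $\E\|y-\hat x\|^p\le(\eta R)^p$. Whatever the joint law of the $y_i$, we have $\tilde F_P(c)^p=\E\|y-c\|^p$. By Minkowski's inequality, for every $c$,
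\[
|F_P(c)-\tilde F_P(c)|\le\big(\E\|x-y\|^p\big)^{1/p}\le2\eta R.
\]
It follows that
\begin{align*}
w_P\min_{c\in C}\tilde F_P(c)&\le(1+\eta)\,\mu(P)\Big(\min_{c\in C}F_P(c)+2\eta R\Big),\\
\int_P\dist(x,C)\,\mathrm{d}\mu&\le\mu(P)\min_{c\in C}F_P(c)\le(1+\eta)\,w_P\min_{c\in C}\tilde F_P(c)+2\eta R\,\mu(P).
\end{align*}
Sum both inequalities over the heavy cells. Every other cell has measure at most $(W+1)\tau$, and each of its points is within distance $d$ of $C$. This gives both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
If no cell is heavy, return $\{0\}$. Otherwise, let $w$ be the total weight of the heavy cells. As $w_P\le(1+\eta)\mu(P)$, we have $w\le2$.

\medskip\noindent\textbf{A synthetic distribution.}
Let $J=\lceil d^2(k/\tau)^{2p}\rceil$. Write points of $\Omega^J$ as $y=(y^1,\dots,y^J)$ and use the norm
\[
\|y\|_*=\Big(\frac1J\sum_{j=1}^J\|y^j\|^p\Big)^{1/p},
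\]
which is a multiple of the $\ell_p$ norm on $\R^{Jd}$. Define a distribution $\calD$ on $\Omega^J$ as follows. Choose a heavy cell $P$ with probability $w_P/w$, and then draw all entries $y^j_i\sim\pi_{P,i}$ independently. Let $\cost_{\calD}$ denote the $k$-medians cost of $\calD$ under $\|\cdot\|_*$.

For $z\in\Omega^J$, let $H_P(z)=\E[\,\|y-z\|_*^p\mid P\,]^{1/p}$, and let $\bar z\in\Omega$ be the average of the blocks of $z$. The function $\tilde F_P^p$ is convex, so
\begin{equation}\label{eq:blocks}
H_P(z)^p=\frac1J\sum_{j=1}^J\tilde F_P(z^j)^p\ge\tilde F_P(\bar z)^p,
\end{equation}
with equality if all blocks are equal.

Given $P$, the value $\|y-z\|_*^p$ is an average of $J$ independent variables in $[0,d]$. Its standard deviation is at most $d/\sqrt J$. Using $|s^{1/p}-t^{1/p}|\le|s-t|^{1/p}$ and Jensen's inequality, we get
\[
\E\Big[\,\big|\|y-z\|_*-H_P(z)\big|\;\Big|\;P\Big]\le(d/\sqrt J)^{1/p}\le\tau/k.
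\]
Therefore every set $Z\subseteq\Omega^J$ of at most $k$ centers satisfies
\begin{equation}\label{eq:synthetic}
\Big|\cost_{\calD}(Z)-\frac1w\sum_{P\text{ heavy}}w_P\min_{z\in Z}H_P(z)\Big|\le\tau.
\end{equation}

\medskip\noindent\textbf{A finite sample.}
Draw a sample $Y$ of $s=\lceil(d/\tau)^2kJd\ln(4d/\tau)\rceil$ independent points from $\calD$, and let $\cost_Y$ be the average cost on $Y$. Rounding all coordinates of a center down to multiples of $\tau/d$ moves it by at most $\tau$. There are at most $(2d/\tau)^{kJd}$ rounded $k$-tuples, and all distances lie in $[0,d]$. The subgaussian maximal inequality gives
\begin{equation}\label{eq:uniform}
\E\sup_Z|\cost_Y(Z)-\cost_{\calD}(Z)|\le2\tau+d\sqrt{\frac{kJd\ln(4d/\tau)}{2s}}\le3\tau.
\end{equation}

\medskip\noindent\textbf{The centers.}
Run $\calA$ on $Y$ and clip its centers to $\Omega^J$. Call the result $Z$, and return $C=\{\bar z:z\in Z\}$. For fixed $p$, this takes time $\poly(k,d,1/\tau)$. Let $Z^*=\{(c,\dots,c):c\in C^*\}$. By (\ref{eq:blocks}), (\ref{eq:synthetic}), and (\ref{eq:uniform}),
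\begin{align*}
\E[\tilde\Psi(C)]/w&\le\E[\cost_{\calD}(Z)]+\tau\le\E[\cost_Y(Z)]+4\tau\\
&\le\rho\,\E[\cost_Y(Z^*)]+4\tau=\rho\,\cost_{\calD}(Z^*)+4\tau\le\rho\,\tilde\Psi(C^*)/w+5\rho\tau.
\end{align*}
Multiplying by $w\le2$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:find}}\label{apx:large}

\begin{proof}
View the recursive calls as nodes of a tree. Call a node \emph{expanded} if it does not stop in Step~1.

\medskip\noindent\textbf{Accuracy of the estimates.}
If $V\subseteq U$ and $\mu(U)\ge2\tau$, the ratio of the two oracle answers is within $4\tau/\mu(U)$ of $\mu(V)/\mu(U)$. The ring has measure at least $800\tau/(t_0w_0)$, so Step~1 has error less than $w_0/4$. Thus stopped nodes have $\mu'(U)<w_0$, and expanded nodes have $\mu'(U)\ge w_0/2$. At an expanded node, all conditional probabilities are then accurate to within $e_0=t_0/100$.

By the choice of $m_i$, we have $t_{i,\sigma}(v)\le0.51$ for all $v\ge\theta_0/2$. In particular, $t'\le t\le0.51$ for every strip. Using $|\tilde t'-t'|\le e_0$ and $|\tilde t^{\,2}-t^2|\le3e_0$, we get two facts.
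\begin{itemize}
\item[(a)] If $t'\ge\max\{2t_0,t^2\}$, the strip is admissible. Indeed, $\tilde t'\ge0.995\,t'$ and $\tilde t^{\,2}\le1.015\,t'$.
\item[(b)] If the strip is admissible, then $t'\ge0.99\,t_0$ and $t^2\le(t'+e_0)/0.9+3e_0\le1.2\,t'$.
\end{itemize}

\medskip\noindent\textbf{Weight of admissible strips.}
We claim that whenever Step~4 is reached,
\begin{equation}\label{eq:progress}
\sum_{\text{admissible strips}}\theta^p\,t'\ge2^{-13p}.
\end{equation}
In particular, an admissible strip exists. Consider the sum
\[
S=\sum_{i,\sigma}\ \sum_{\theta\in\{1,1/2,1/4,\dots\}}\theta^p\,t_{i,\sigma}(\theta).
\]
We have $|u_i-m_i|\le2$, and for each $y\in(0,2]$ some $\theta$ in this sum lies in $[y/2,y)$. Since the test in Step~3 failed,
\[
S\ge2^{-p}\,\E[\,\|u-m\|^p\mid U\,]\ge0.49\,(b/4)^p\ge2^{-11p}.
\]
We discard three kinds of terms.
\begin{itemize}
\item Terms with $t_{i,\sigma}(\theta/2)>4^pt_{i,\sigma}(\theta)$. Each is at most half of the term for $\theta/2$, so they sum to at most $S/2$.
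\item Terms with $\theta<\theta_0$. They sum to at most $2d\theta_0^p\le S/8$.
\item Terms with $t_{i,\sigma}(\theta)<2t_0$. They sum to at most $8dt_0\le S/8$.
\end{itemize}
The remaining terms sum to at least $S/4\ge2^{-13p}$.

Fix a remaining triple $(i,\sigma,\theta)$, and let $a_l=\log_2(1/t_{i,\sigma}(v_l))$ for $0\le l\le L$. Then $a_0\ge0.9$ and $a_L-a_0\le2p$. If $a_{l+1}>2a_l$ held for all $l$, we would have $a_L-a_0>0.9(2^L-1)>2p$. So some $l$ has $a_{l+1}\le2a_l$, which means $t'\ge t^2$. This strip also has $t'\ge t_{i,\sigma}(\theta)\ge2t_0$. It is admissible by (a), and it contributes at least $\theta^pt_{i,\sigma}(\theta)$ to (\ref{eq:progress}). This proves the claim.

\medskip\noindent\textbf{Size of the tree.}
The children in Step~4 hold fractions $t$ and $1-t'$ of their parent. By (b),
\[
t^2+(1-t')^2\le1+t'(1.2-2+0.51)\le1.
\]
So the squared measures of the nodes at any depth sum to at most $1$, and each depth has at most $4/w_0^2$ expanded nodes. Both fractions are at most $e^{-t'}$, because $t\le0.51\le e^{-0.51}$. The child in Step~3 holds a fraction of at most $0.51$. Since $t'\ge0.99\,t_0$, the depth is $O(\log(1/w_0)/t_0)$. Each node makes $d^{O(1)}$ queries. The total time and number of queries are therefore $(kd)^{O(1)}$.

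\medskip\noindent\textbf{Probability of success.}
Fix $c$ as in the lemma, and walk down from the root. At a strip, go to $U^+$ if $\sigma(c_i-m_i)\ge(v_l+v_{l+1})/2$, and to $U^-$ otherwise. In Step~3, go to the only child. The walk \emph{succeeds} and ends at the first expanded node with $\|m-c\|\le b$. If there is none, it ends at a stopped node. Let $U_{\mathrm{end}}$ be its last node.

Fix a point $u$ of the ring with $\|u-c\|\le r$. The walk never loses $u$ in Step~3, since there $\|u-m\|>b-r>b/2$. A strip has width $\theta/(2L)$, so it can lose $u$ only if $\theta\le4L|u_i-c_i|$. There are $2L$ strips for each $i$ and $\theta$. Summing a geometric series and using $L\le4^p$, we see that the strips that can lose $u$ have total weight at most
\[
4L\sum_{i=1}^d\big(4L|u_i-c_i|\big)^p\le(64Lr)^p=2^{-15p}\le\tfrac14\cdot2^{-13p}.
\]
Compare this with (\ref{eq:progress}). Conditioned on everything before the choice of the strip,
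\[
\Pr\{u\text{ is lost}\}\le\tfrac14\E[t'].
\]

Let $\Sigma$ be the sum of $t'$ over the strips passed so far. Let $Y=e^{\Sigma/2}$ if $u$ is in the current node, and $Y=0$ otherwise. At a strip, a nonzero $Y$ is multiplied by a factor with conditional mean at least
\[
\E[1+t'/2]-\tfrac32\Pr\{u\text{ is lost}\}\ge1.
\]
Thus $Y$ is a submartingale that starts at $1$, and the walk has bounded length. Each strip shrinks the measure by a factor of at least $e^{t'}$, and every node before the last has measure at least $w_0/2$. Hence $\Sigma\le\ln(2/w_0)+0.51$ and $Y\le2/\sqrt{w_0}$. By optional stopping,
\[
\Pr\{u\in U_{\mathrm{end}}\}\ge\sqrt{w_0}/2.
\]
Integrating over the ball of radius $r$ around $c$ gives $\E[\mu'(U_{\mathrm{end}})]\ge\alpha\sqrt{w_0}/2=2w_0$. If the walk does not succeed, then $\mu'(U_{\mathrm{end}})<w_0$. So it succeeds with probability at least $w_0$.
\end{proof}

\end{document}
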